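# A Short Proof of the Graphical Formula for the Structural Intervention Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structural intervention distance (SID) counts the intervention distributions that an estimated causal graph gets wrong. The main result of Peters and Bühlmann (2015) expresses this number through the true and the estimated graph alone. Its difficulty lies in the adjustment criterion, which they quote from the literature. We give a short proof of both results. Sufficiency of the criterion follows from a single $d$-separation in the true graph. Necessity follows from two models whose variables copy and multiply random signs. The argument needs no twin network, no rule of do-calculus and no covariance computation, and it extends to multiple interventions.

## 1. Introduction

Suppose that a directed acyclic graph (DAG) $\mathcal G$ describes the causal structure of some variables, and that we predict the effect of each intervention by adjusting for the parents in a second DAG $\mathcal H$. The SID is the number of ordered pairs of nodes for which this can go wrong. Its definition ranges over all distributions that are Markov with respect to $\mathcal G$, but Peters and Bühlmann (2015, Section 2.2) show that it can be read off the graphs. They deduce this from the characterization of valid adjustment sets by Shpitser et al. (2010). Our aim is a simple proof of the whole statement, including that characterization.

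We work with real-valued variables $X_v$ indexed by a finite set $\mathbf V$, and identify nodes with variables. Distributions have a density $p$ with respect to Lebesgue or counting measure; in the first case, sums stand for integrals. Graph terminology is collected in Appendix A. The only result on graphical models that we quote is the following (Lauritzen, 1996, Theorem 3.27): the density factorizes as $\prod_v p(x_v\mid \mathbf{pa}_v)$ if and only if every $d$-separation in $\mathcal G$ implies the corresponding conditional independence. Such a distribution is called *Markov* with respect to $\mathcal G$.

Sections 1.1 and 1.2 discuss earlier proofs and intervention distributions. Section 2 illustrates the idea and states the results, which are proved in Appendices B–D.

### 1.1 Earlier Proofs

Shpitser et al. (2010) prove sufficiency of the adjustment criterion in a twin network. They translate an open path of that network into a walk in $\mathcal G$, shorten the walk to a path, and analyse the possible outcomes. For necessity they pass to a subgraph, where the choice of a distribution is only indicated.

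Perković et al. (2018, Appendix E) give complete and elementary proofs for a revised form of the criterion, and these are our point of comparison. For sufficiency they separate descendants from non-descendants of the treatment, establish several $d$-separations, and combine them by do-calculus. For necessity they compute in linear Gaussian models on carefully selected paths. One obstacle there is that the paths from the colliders to the adjustment set may meet each other and the main path.

Several of our ingredients are known. The set $\mathbf O$ in Appendix B.1 is essentially the optimal adjustment set of Henckel et al. (2022). Its separation from the treatment, proved by prolonging a path, appears in their work and in that of Rotnitzky and Smucler (2020). Those papers take the adjustment criterion as given and use the separation to compare variances. We observe that it proves sufficiency of the criterion itself.

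Replacing open paths by walks is also standard (Koster, 2002). Perković et al. (2018) use walks to motivate the criterion, and Henckel et al. (2024) and Zhao (2024) use them in the study of adjustment. Building a distribution along an open path is the usual way to prove completeness of $d$-separation (Geiger and Pearl, 1988; Meek, 1995), and parity is the textbook example of a collider. Our simplification is to give a node one coordinate for each visit of the walk, so that intersections do not matter. We know of no earlier proof of the adjustment criterion along these lines.

### 1.2 Intervention Distributions

Every Markov distribution is generated by structural equations

$$X_v=f_v(\mathbf{PA}_v,N_v),\qquad v\in\mathbf V, \tag{1}$$

with independent noise variables $N_v$. Indeed, take $N_v$ uniform on $(0,1)$ and let $f_v(\mathbf{pa}_v,\cdot)$ be the quantile function of $p(\cdot\mid\mathbf{pa}_v)$. Conversely, the distribution of any such system factorizes.

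The intervention $\mathrm{do}(X=\hat x)$ replaces the factor of $X$ by a point mass at $\hat x$. Equivalently, it replaces the equation for $X$ in (1) by $X=\hat x$. We write $p_{\mathcal G}(y\mid\mathrm{do}(X=\hat x))$ for the resulting distribution of a node $Y\ne X$.

Adjusting for a set $\mathbf Z\subseteq\mathbf V\setminus\{X\}$ gives the prediction

$$q_{\mathbf Z}(y\mid\hat x):=\begin{cases}\sum_{\mathbf z}p(y\mid\hat x,\mathbf z)\,p(\mathbf z)&\text{if }Y\notin\mathbf Z,\\ p(y)&\text{if }Y\in\mathbf Z.\end{cases} \tag{2}$$

We call $\mathbf Z$ *valid* for $(X,Y)$ if $q_{\mathbf Z}(y\mid\hat x)=p_{\mathcal G}(y\mid\mathrm{do}(X=\hat x))$ for every Markov distribution. The sum in (2) is meaningful only under the overlap condition

$$p(\hat x,\mathbf z)>0\quad\text{whenever}\quad p(\mathbf z)>0. \tag{3}$$

As usual, identities involving this sum are asserted for those $\hat x$ that satisfy (3), and up to null sets in the continuous case. Our counterexamples are strictly positive, so they do not depend on this convention.

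## 2. Structural Intervention Distance

### 2.1 Motivation and Definition

Both directions of the proof can be seen in one small graph.

**Example.** Let $\mathcal G$ consist of the edge $X\to Y$ and the path

$$X\to Z_1\to Z_2\leftarrow O\to Y.$$

First take $\mathbf Z=\{Z_1,Z_2\}$. Both nodes are descendants of $X$, so the back-door criterion does not apply. However, $Y=f_Y(X,O,N_Y)$, and the pair $(O,N_Y)$ is independent of $X$ given $\mathbf Z$. Within a stratum of $\mathbf Z$, conditioning on $X=\hat x$ therefore only inserts $\hat x$ into $f_Y$. Averaging over the strata gives the distribution of $f_Y(\hat x,O,N_Y)$, which is the intervention distribution.

Now take $\mathbf Z=\{Z_2\}$. Let $X$ and $O$ be independent random signs with mean $1/2$, and put $Z_1=X$, $Z_2=Z_1O$ and $Y=O$. Then $Y=XZ_2$, so adjustment predicts the mean $\hat x\,\mathbf E[Z_2]=\hat x/4$. The true mean under the intervention is $1/2$.

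The SID counts failures of this kind when $\mathbf Z$ is a parent set in the estimated graph.

**Definition 1 (Peters and Bühlmann, 2015).** Let $\mathcal G$ and $\mathcal H$ be DAGs on $\mathbf V$. Then $\mathrm{SID}(\mathcal G,\mathcal H)$ is the number of pairs $(i,j)$, $i\neq j$, such that

$$q_{\mathbf{PA}^{\mathcal H}_i}(x_j\mid\hat x_i)\ne q_{\mathbf{PA}^{\mathcal G}_i}(x_j\mid\hat x_i)$$

for some distribution that is Markov with respect to $\mathcal G$ and some $\hat x_i$.

The right-hand side is the true intervention distribution. This well-known fact also follows from our argument (Appendix C).

### 2.2 The Graphical Formulation

For $\mathbf Z\subseteq\mathbf V\setminus\{X,Y\}$, condition $(*)$ for $(\mathcal G,X,Y)$ has two parts:

- **(a)** No node $W\neq X$ on a directed path from $X$ to $Y$ has a descendant in $\mathbf Z$.
- **(b)** Every non-directed path from $X$ to $Y$ is blocked by $\mathbf Z$.

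As in Shpitser et al. (2010), $W=X$ is excluded and each node counts as its own descendant. This is also the reading used in the examples and the algorithm of Peters and Bühlmann.

**Lemma 2 (Adjustment Criterion).** *Let $X\ne Y$ and $\mathbf Z\subseteq\mathbf V\setminus\{X,Y\}$.*

*(i) If $(*)$ holds, then $\mathbf Z$ is valid for $(X,Y)$.*

*(ii) If $(*)$ fails, then $\mathbf Z$ is not valid for $(X,Y)$. There is a strictly positive counterexample on finite state spaces, and also a counterexample with a Lebesgue density.*

The proof, in Appendix B, follows the example. For (i), we write $Y$ as a function of $X$ and of the inputs that enter the directed paths from $X$ to $Y$ from outside. These inputs are independent of $X$ given $\mathbf Z$. For (ii), we make a coordinate of $Y$ a function of $(X,\mathbf Z)$, so that its adjusted mean can be read off. If (a) fails, adjustment misses an effect that exists. If (b) fails, it reports an effect that does not exist.

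The main result follows; see Appendix C.

**Proposition 3 (Peters and Bühlmann, 2015).** *For any two DAGs $\mathcal G$ and $\mathcal H$ on $\mathbf V$,*

$$\mathrm{SID}(\mathcal G,\mathcal H)=\#\left\{(i,j),\ i\ne j\ \middle|\ \begin{array}{ll} j\in\mathbf{DE}^{\mathcal G}_i&\text{if } j\in\mathbf{PA}^{\mathcal H}_i\\[2pt] \mathbf{PA}^{\mathcal H}_i\text{ violates }(*)\text{ for }(\mathcal G,i,j)&\text{if } j\notin\mathbf{PA}^{\mathcal H}_i\end{array}\right\}.$$

### 2.3 Extension to Multiple Interventions

The SID involves single nodes only, whereas the proofs discussed in Section 1.1 allow sets of treatments and outcomes. Our argument covers this case, too.

Let $\mathbf X,\mathbf Y,\mathbf Z$ be disjoint sets of nodes. A path from $\mathbf X$ is *proper* if only its first node lies in $\mathbf X$. Let $\mathcal G_{\overline{\mathbf X}}$ be $\mathcal G$ without the edges into $\mathbf X$. Validity is defined as before, with all equations for $\mathbf X$ replaced by constants.

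**Proposition 4 (Shpitser et al., 2010; Perković et al., 2018).** *The set $\mathbf Z$ is valid for $(\mathbf X,\mathbf Y)$ if and only if*

- **(a′)** *no node outside $\mathbf X$ on a proper directed path from $\mathbf X$ to $\mathbf Y$ has, in $\mathcal G_{\overline{\mathbf X}}$, a descendant in $\mathbf Z$, and*
- **(b′)** *every proper non-directed path from $\mathbf X$ to $\mathbf Y$ is blocked by $\mathbf Z$.*

Appendix D gives the few changes that are needed. Proposition 3 does not depend on them.

## 3. Conclusions

We have derived the graphical formula for the SID, together with the adjustment criterion behind it, directly from the Markov property. Each direction takes one operation on paths: sufficiency prolongs a path to $Y$, and necessity inserts detours to $\mathbf Z$. The construction uses the fact that Definition 1 ranges over all Markov distributions. The additional fact that counterexamples can be chosen linear Gaussian (Perković et al., 2018) is not needed for Proposition 3, and we do not reprove it.

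## Appendix A. Graph Terminology

A *walk* is a sequence of nodes in which consecutive nodes are adjacent. A *path* is a walk without repeated nodes. A walk is *directed* if all its edges point forward, and *non-directed* otherwise. If there is a directed path from $v$ to $w$, possibly of length zero, then $v$ is an *ancestor* of $w$ and $w$ is a *descendant* of $v$. We write $\mathbf{DE}_v$ for the descendants of $v$, $\mathbf{PA}_v$ for its parents, and $\mathbf{PA}_{\mathbf M}=\bigcup_{v\in\mathbf M}\mathbf{PA}_v$. Without a superscript these refer to $\mathcal G$.

An inner position of a walk is a *collider* if both neighbouring edges point to it. A path between nodes outside $\mathbf Z$ is *open* given $\mathbf Z$ if each collider has a descendant in $\mathbf Z$ and no non-collider is in $\mathbf Z$. Otherwise it is *blocked*. Two sets are *$d$-separated* by $\mathbf Z$ if all paths between them are blocked.

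Every node of an open path is an ancestor of an endpoint or of a node in $\mathbf Z$. To see this, follow the arrows along the path until an endpoint or a collider is reached.

## Appendix B. Proof of Lemma 2

### B.1 Part (i)

Let $\mathbf M$ be the set of nodes other than $X$ on directed paths from $X$ to $Y$, and put

$$\mathbf O:=(\{Y\}\cup\mathbf{PA}_{\mathbf M})\setminus(\mathbf M\cup\{X\}).$$

Thus $\mathbf O=\{Y\}$ if $\mathbf M$ is empty. From each $O\in\mathbf O$ there is a directed path $\rho_O$ to $Y$, possibly of length zero, whose other nodes lie in $\mathbf M$. Hence

$$\text{no node of }\mathbf O\text{ is a descendant of }X, \tag{4}$$

since such a node would belong to $\mathbf M$. By acyclicity, (4) and (a), respectively,

$$\text{no node of }\mathbf M\text{ has a descendant in }\{X\},\ \mathbf O\text{ or }\mathbf Z. \tag{5}$$

We claim that $\mathbf Z$ $d$-separates $X$ from $\mathbf O\setminus\mathbf Z$. Suppose that $\pi$ is an open path from $X$ to some $O\in\mathbf O\setminus\mathbf Z$. Each node of $\pi$ has a descendant in $\{X,O\}\cup\mathbf Z$, so $\pi$ avoids $\mathbf M$ by (5). Therefore $\pi$ followed by $\rho_O$ is a path from $X$ to $Y$. It is open, because $\rho_O$ creates no collider and avoids $\mathbf Z$. It is non-directed by (4). This contradicts (b) and proves the claim.

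Now represent a Markov distribution as in (1), and let $U:=(\mathbf O,N_{\mathbf M})$. The claim gives $\mathbf O\perp\!\!\!\perp X\mid\mathbf Z$. Each variable is a function of the noise variables of its ancestors, so (5) shows that $N_{\mathbf M}$ is independent of $(X,\mathbf O,\mathbf Z)$. Together these give

$$U\perp\!\!\!\perp X\mid\mathbf Z. \tag{6}$$

Substituting the equations for $\mathbf M$ into one another yields $Y=g(X,U)$ for some function $g$. The intervention changes neither these equations nor, by (4), the variable $U$. It therefore turns $Y$ into $g(\hat x,U)$. By (6), for every Borel set $A$,

$$\sum_{\mathbf z}P(Y\in A\mid\hat x,\mathbf z)\,p(\mathbf z)=\sum_{\mathbf z}P\big(g(\hat x,U)\in A\mid\mathbf z\big)\,p(\mathbf z)=P\big(g(\hat x,U)\in A\big).$$

Hence $\mathbf Z$ is valid. ∎

### B.2 Part (ii)

A *coin* is a random variable with values $\pm1$ and mean $1/2$. In each of the two cases we construct a system (1) on finite state spaces in which (3) holds and adjustment fails. We then make it strictly positive.

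**Case 1: (a) fails.** Let $C$ be the second node of a directed path from $X$ to $Y$ that violates (a). Both $Y$ and some $Z\in\mathbf Z$ are descendants of $C$. Let $X$ and $N$ be independent coins, and put $C=XN$. Let every other descendant of $C$ copy one of its parents in $\mathbf{DE}_C$, and let all remaining variables be constant.

The pair $(X,C)$ takes all four values and $\mathbf Z$ is a function of $C$, so (3) holds. Since $Y=Z$, adjustment returns $p(y)$, which has mean $1/4$. Under the intervention, $Y=\hat xN$ has mean $\hat x/2\neq1/4$.

**Case 2: (b) fails.** Take an open non-directed path from $X$ to $Y$. At each collider outside $\mathbf Z$, insert a detour that follows a shortest directed path to $\mathbf Z$ and returns the same way. If the resulting walk revisits $X$, keep only the part from the last visit on. That visit is on the return half of a detour, so this part begins with $X\leftarrow$. In either event we have a non-directed walk $X=v_0,v_1,\dots,v_n=Y$ such that

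- $X$ occurs only at position $0$, and
- position $t$ is a collider if and only if $v_t\in\mathbf Z$.

We attach a sign $B_t$ to each position. Call a position a *source* if neither neighbouring step of the walk points to it. The sources receive independent coins. Every other position receives the product of the signs at the one or two neighbouring positions that point to it. Put

$$X_v:=(B_t: v_t=v),$$

which is constant if $v$ is not visited. Each coordinate of $X_v$ is either a fresh coin or a product of coordinates of parents of $v$. This is therefore a system (1) for $\mathcal G$, however the walk intersects itself. (The finitely many values of $X_v$ can be coded as integers.)

The $k\ge0$ colliders cut the other positions into $k+1$ blocks. Each block has exactly one source, whose coin is copied throughout the block. Call these coins $S_0,\dots,S_k$. Then $X=S_0$, the last coordinate of $Y$ is $B_n=S_k$, and the coordinates of $\mathbf Z$ are exactly

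$$S_0S_1,\quad S_1S_2,\quad\dots,\quad S_{k-1}S_k.$$

Flipping all coins changes $X$ and preserves $\mathbf Z$, so (3) holds.

The product of the coordinates of $\mathbf Z$ is $T=S_0S_k$, and $B_n=XT$. Adjustment therefore assigns to $B_n$ the mean $\hat x\,\mathbf E[T]$. Since $\mathbf E[T]$ is $1$ or $1/4$, this mean is negative for $\hat x=-1$.

The intervention, on the other hand, replaces only the equation for $B_0$. The source of the last block is not position $0$, because the walk is non-directed. Hence $B_n$ is still a copy of $S_k$ and has mean $1/2$.

**Positivity.** In either model, the equations specify a distribution of $X_v$ for every configuration of its parents. Mix each of these, with weight $\varepsilon>0$, with the uniform distribution on the state space of $X_v$. The product $p_\varepsilon$ of the new factors is strictly positive and Markov. Both $p_\varepsilon$ and its intervention distributions are polynomials in $\varepsilon$.

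Let $\varepsilon\to0$ in the sum (2). A term with $p_0(\mathbf z)>0$ tends to its original value by (3), and any other term is at most $p_\varepsilon(\mathbf z)\to0$. So adjustment still fails for small $\varepsilon>0$.

For a Lebesgue density, code the states as integers and add an independent uniform variable on $[0,1)$ to each $X_v$. All marginal and conditional densities are then the discrete ones evaluated at the integer parts, so adjustment fails on an interval of values $\hat x$. ∎

## Appendix C. Proof of Proposition 3

Fix $X=X_i$ and $Y=X_j$, and consider a set $\mathbf Z\subseteq\mathbf V\setminus\{X\}$.

- If $Y\notin\mathbf Z$, then $\mathbf Z$ is valid if and only if $(*)$ holds, by Lemma 2.
- If $Y\in\mathbf Z$, the prediction is $p(y)$, and $\mathbf Z$ is valid if and only if $Y\notin\mathbf{DE}_X$. Indeed, the intervention leaves non-descendants of $X$ unchanged in (1). For a descendant $Y$, build the model of Case 1 from any directed path from $X$ to $Y$. The intervention changes the mean of $Y$ from $1/4$ to $\hat x/2$, and this difference survives the positivity step.

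The set $\mathbf Z=\mathbf{PA}^{\mathcal G}_X$ always passes this test. If it contains $Y$, then $Y\notin\mathbf{DE}_X$ by acyclicity. Otherwise acyclicity gives (a), and it remains to check (b). A path to $Y$ that starts with $X\leftarrow$ is blocked at its second node. A non-directed path that starts with $X\to$ is blocked at its first collider, which is a descendant of $X$ and so has no descendant in $\mathbf{PA}^{\mathcal G}_X$.

The right-hand side in Definition 1 is thus $p_{\mathcal G}(x_j\mid\mathrm{do}(X_i=\hat x_i))$, and the SID counts the pairs for which $\mathbf{PA}^{\mathcal H}_i$ is not valid. Applying the test to $\mathbf Z=\mathbf{PA}^{\mathcal H}_i$ gives the formula. ∎

## Appendix D. Proof of Proposition 4

$\Leftarrow$: Let $\mathbf M$ consist of the nodes outside $\mathbf X$ on proper directed paths from $\mathbf X$ to $\mathbf Y$, and put $\mathbf O=(\mathbf Y\cup\mathbf{PA}_{\mathbf M})\setminus(\mathbf M\cup\mathbf X)$. The paths $\rho_O$ exist as before. Any path from $\mathbf X$ to $\mathbf O$ becomes proper when it is started at its last node in $\mathbf X$. This gives (4), and it allows us to take $\pi$ proper in Appendix B.1.

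Only (5) needs a further argument. Suppose that there is a directed path from $\mathbf M$ to $\mathbf X\cup\mathbf Z$, and take a shortest one. By (a′), it ends in $\mathbf X$, and $\mathbf M$ avoids $\mathbf Z$. Traverse it backwards and continue along a directed path within $\mathbf M$ to $\mathbf Y$. The result is a proper non-directed path with no collider and no node in $\mathbf Z$, contrary to (b′). The rest of Appendix B.1 is unchanged.

$\Rightarrow$: If (a′) fails, use Case 1 with a proper directed path that violates it, taking descendants in $\mathcal G_{\overline{\mathbf X}}$. If (b′) fails, use Case 2 with a proper open non-directed path, and start the walk at its last visit to $\mathbf X$. In both models all nodes of $\mathbf X$ but one are constant, so the computations and the positivity step are unchanged. ∎
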